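\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\def\a{\mathbf{a}} \def\h{\mathbf{h}} \def\s{\mathbf{s}} \def\u{\mathbf{u}}
\def\v{\mathbf{v}} \def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}}
\def\D{\mathbf{D}} \def\E{\mathbf{E}} \def\T{\mathbf{T}} \def\V{\mathbf{V}}
\def\X{\mathbf{X}} \def\Y{\mathbf{Y}} \def\Z{\mathbf{Z}}
\def\A{\mathcal{A}} \def\C{\mathbb{C}} \def\ii{\mathrm{i}}
\def\bfeta{\boldsymbol{\eta}}

\title{Explicit Sampling Vectors for Universal and Stable\\ Non-Convex Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we construct explicit sampling vectors with which Wirtinger Flow (WF) recovers every signal in $\C^N$ from a nearly linear number of intensities. For each $\gamma>0$ we give $\mathcal{O}(N^{1+\gamma})$ vectors such that, for all signals at once, every second-order critical point of the least-squares loss is a true solution, and the condition number of the problem is $N^{\mathcal{O}(\log N)}$. WF with a constant step size then converges from almost every initial point. With negative curvature steps added, it converges in quasi-polynomially many iterations, and a block coordinate descent on the same loss converges from every initial point in polynomially many steps. The uniform concentration bound of the existing deterministic theory cannot give such a result, because it forces order $N^2$ measurements. We replace it by concentration in a weighted norm, and we find weights that few measurements can realize and that create no spurious minima. At the price of exponential conditioning, the same theory yields $4N-4$ sampling vectors, which in infinitely many dimensions is the least number allowing injectivity.
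\end{abstract}

\section{Introduction}

\subsection{Phase Retrieval}
Phase retrieval asks for a signal $\x\in\C^N$ given the intensities
\begin{equation}
y_m=|\a_m^H\x|^2,\qquad m=1,\dots,M,
\end{equation}
where the sampling vectors $\a_m\in\C^N$ are known. At best the data determine the solution set $P=\{\omega\x:|\omega|=1\}$, and we write $\mathrm{dist}(\z,\x)$ for the distance from $\z$ to $P$. The most direct approach minimizes the non-convex loss
\begin{equation}\label{eq:loss}
f(\z)=\frac12\sum_{m=1}^M\big(|\a_m^H\z|^2-y_m\big)^2 .
\end{equation}
The customary factor $1/M$ is absorbed into the sampling vectors, which need not have equal norms.

\subsection{Wirtinger Flow}
WF \cite{wf} is gradient descent on \eqref{eq:loss}:
\begin{equation}\label{eq:wf}
\z_{k+1}=\z_k-\frac{\mu}{R^2}\nabla f(\z_k).
\end{equation}
Here $R$ sets the scale of the problem, and derivatives are taken on $\C^N=\mathbb{R}^{2N}$. We measure negative curvature by
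\[
\lambda(\z)=\max\{0,-\lambda_{\min}(\nabla^2f(\z))\}.
\]

\begin{definition}{\emph{Universally Benign Sampling Vectors.}}
A point $\z$ is \emph{second-order critical} if $\nabla f(\z)=0$ and $\lambda(\z)=0$. The sampling vectors are \emph{universally benign} if, for every $\x\in\C^N$, all second-order critical points of $f$ lie in $P$.
\end{definition}

For such vectors, no signal has a spurious local minimum and every saddle has a direction of negative curvature. This property is only qualitative. Bounds on running time and on the effect of noise also require control of the condition number.

\subsection{Related Work and Our Contributions}
Most guarantees for \eqref{eq:loss} concern random vectors and a signal fixed in advance. The original analysis of WF uses $\mathcal{O}(N\log N)$ Gaussian vectors \cite{wf}. Spurious minima were ruled out with $\mathcal{O}(N\log^3N)$ Gaussian vectors in \cite{sqw}, and with $\mathcal{O}(N\log N)$ in \cite{chlw,mcrae}. Overparameterized losses are treated in \cite{mcrae} and, for coded diffraction patterns, in \cite{cjwx}. The deterministic criteria of \cite{mcrae,mcrae2} weaken the restricted isometry property (RIP) used in \cite{bns} to conditions that depend on the ground truth.

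Our starting point is the work of Yonel and Yazici \cite{yy}, who sought one condition on the sampling vectors under which WF recovers every signal, with deterministic imaging systems in mind. Their condition is
\begin{equation}\label{eq:yy}
\Big\|\frac1M\sum_{m}|\a_m^H\x|^2\a_m\a_m^H-\x\x^H-\|\x\|^2\mathbf{I}\Big\|\le\delta\|\x\|^2\quad\text{for all }\x\in\C^N,
\end{equation}
with $\delta\le0.184$. Projective 2-designs, which were used for phase retrieval in \cite{bbce}, satisfy it. However, Proposition \ref{prop:quad} shows that \eqref{eq:yy} requires $M\ge0.37N^2$.

Much smaller explicit systems are known for other purposes. Bodmann and Hammen \cite{bh} give $4N-4$ vectors that determine every signal. Kech \cite{kech} gives $5N-6$ vectors for which the convex program PhaseLift recovers every signal, with a stability constant that is left unestimated. Neither result concerns the landscape of \eqref{eq:loss}. We know of no published explicit system of $o(N^2)$ sampling vectors that is universally benign.

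We construct such systems with $N^{1+\gamma}$, and even $N^{1+o(1)}$, vectors and a quasi-polynomial condition number (Theorem \ref{thm:main}). The argument has two parts. First, we show that concentration in a suitably weighted norm implies a regularity inequality on all of $\C^N$, so that no spectral initialization is needed. Second, we realize this weighted concentration with a nearly linear number of vectors. A different choice of weights gives $4N-4$ vectors (Theorem \ref{thm:min}).

Several ingredients come from earlier work. Grouping pairs of grid points by their midpoints, and separating points by a code, are ideas from the induced matching constructions of Alon, Moitra and Sudakov \cite{ams}. The first of these goes back to Behrend \cite{behrend}. Measuring anti-diagonals of the lifted signal appears in \cite{chen,kech}, and obtaining relative phases by interference is the polarization method of \cite{abfm}.

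\subsection{Notation and Organization of the Paper}
Section \ref{sec:lift} introduces the weighted condition. Section \ref{sec:main} states the main results, and Section \ref{sec:rob} treats noise. The proofs are in Section \ref{sec:proofs} and the Appendix, and Section \ref{sec:conc} concludes.

Vectors and matrices are bold. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Absolute values of matrices, and inequalities between matrices, are entrywise. The matrix $\X|_\Omega$ agrees with $\X$ on a set $\Omega$ of index pairs and vanishes elsewhere. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{WF in a Weighted Lifted Domain}\label{sec:lift}
The lifted forward model maps a Hermitian matrix $\X$ to $\A(\X)=(\a_m^H\X\a_m)_{m=1}^M$. Thus $f(\z)=\frac12\|\A(\z\z^H)-\y\|^2$. We first explain why \eqref{eq:yy} has to be abandoned. For Gaussian vectors this obstruction is noted in \cite{sqw,mcrae}.

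\begin{proposition}\label{prop:quad}
Any sampling vectors that satisfy \eqref{eq:yy} have $M\ge\frac{1-\delta}{2+\delta}N^2$.
\end{proposition}
\begin{proof}
Taking $\x$ parallel to $\a_m$ gives $\|\a_m\|^4\le(2+\delta)M$. Taking traces and summing over an orthonormal basis of signals gives $M^{-1}\sum_m\|\a_m\|^4\ge(1-\delta)N^2$.
\end{proof}

In particular, \eqref{eq:yy} does not hold for $\mathcal{O}(N\log N)$ Gaussian vectors, contrary to the appendix of \cite{yy}. We avoid the obstruction by letting $\A$ be much more sensitive to some entries of $\X$ than to others.

\begin{definition}{\emph{Weights.}}
Weights are numbers $g_{jk}=g_{kj}>0$ with $g_{jj}=1$ and $\sum_kg_{jk}^2\le2$ for all $j$. They define
\[
\langle\X,\Y\rangle_g=\mathrm{Re}\sum_{j,k}g_{jk}^2X_{jk}\overline{Y_{jk}},\qquad\|\X\|_g^2=\langle\X,\X\rangle_g .
\]
\end{definition}

Our descent directions rotate only a part of the signal. To control them together with the lifted error, we use the following class of entrywise bounds.

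\begin{definition}{\emph{Envelope.}}
For $\u\in(0,\infty)^N$, a $\u$-\emph{envelope} is a matrix $E_{jk}=u_ju_kd_{jk}$, where $d_{jk}=d_{kj}\ge0$ and $d_{jk}\le d_{jl}+d_{lk}$ for all $j,k,l$. The values $d_{jj}$ may be positive. An \emph{envelope} is a $\u$-envelope for some $\u$.
\end{definition}

For fixed $\u$, sums and non-negative multiples of $\u$-envelopes are $\u$-envelopes.

\begin{condition}{\emph{Weighted Concentration.}}\label{con}
For every Hermitian $\X$ and every envelope $\E\ge|\X|$,
\begin{equation}
\big|\,\|\A(\X)\|^2-\|\X\|_g^2\,\big|\le\delta\|\E\|_g^2 .
\end{equation}
\end{condition}

\begin{lemma}\label{lem:env}
Every envelope satisfies, for all indices,
\begin{equation}\label{eq:ptol}
E_{jk}E_{j'k'}\le4\big(E_{jk'}E_{j'k}+E_{jj'}E_{kk'}\big).
\end{equation}
Moreover, let $\X=\z\z^H-\x\x^H$ and suppose that $u_j=(|z_j|^2+|x_j|^2)^{1/2}>0$ for all $j$. Then there is a $\u$-envelope $\E\ge|\X|$ with
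\begin{equation}\label{eq:env}
\|\E\|_g\le11\|\X\|_g,\qquad E_{jk}\ge\frac{u_j}{u_k}|X_{kk}| .
\end{equation}
\end{lemma}
\begin{proof}
See Section \ref{pf:env}.
\end{proof}

Consequently, Condition \ref{con} with $\delta\le1/242$ implies the weighted RIP
\begin{equation}\label{eq:rip}
\tfrac12\|\X\|_g^2\le\|\A(\X)\|^2\le\tfrac32\|\X\|_g^2,\qquad\X=\z\z^H-\x\x^H .
\end{equation}
By continuity, this holds for all $\z,\x\in\C^N$.

\section{Main Results}\label{sec:main}
Arbitrary weights do not give a benign landscape. Large weights along a cycle of coordinates can trap a phase error that winds around the cycle, as happens in rings of oscillators \cite{wsg}. We prevent this by arranging the coordinates in a binary hierarchy.

Let $N$ be a power of two; padding the signal with zeros at most doubles its length. The \emph{dyadic intervals} are obtained from $\{1,\dots,N\}$ by repeated halving, and an interval of size $2^\ell$ has \emph{level} $\ell$. Let $\ell(j,k)$ be the level of the smallest dyadic interval containing $j$ and $k$.

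\begin{definition}{\emph{Dyadic Weights.}}
Weights are $(q,\kappa)$-\emph{dyadic} if $q^{\ell(j,k)}/\kappa\le g_{jk}\le q^{\ell(j,k)}$ for all $j,k$.
\end{definition}

Within a level the weights may vary arbitrarily by the factor $\kappa$. This freedom will allow us to use few measurements. The next lemma shows that it does no harm when the levels are well separated.

\begin{lemma}\label{lem:reg}
There is an absolute constant $c_0>0$ with the following property. Suppose that Condition \ref{con} holds for $(q,\kappa)$-dyadic weights, with $q\le c_0\kappa^{-4}N^{-12}$ and $\delta\le c_0N^{-2}$. Let $\x,\z\in\C^N$ and $\bfeta\in\mathbb{R}^M$ be arbitrary, and let $\y=\A(\x\x^H)+\bfeta$. With $\rho^2=\|\z\|^2+\|\x\|^2$,
\begin{equation}\label{eq:reg}
\|\z\z^H-\x\x^H\|_g^2\le CN^4\|\bfeta\|^2+CN^2\big(\rho\|\nabla f(\z)\|+\rho^2\lambda(\z)\big).
\end{equation}
\end{lemma}
\begin{proof}
See Sections \ref{pf:cells} and \ref{pf:reg}.
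\end{proof}

Inequality \eqref{eq:reg} takes the place of the local regularity condition in \cite{wf,yy}. We now construct vectors that meet its hypotheses. Fix an integer $b$ with $50\le b\le N$, and set
\begin{equation}\label{eq:par}
\gamma=\frac{\log50}{\log b},\qquad\kappa=N^{21b^2},\qquad q=\kappa^{-5},\qquad K=N^{126b^2\log_2N}.
\end{equation}

\begin{definition}{\emph{Dyadic Design.}}\label{def:design}
The design contains the $N$ standard basis vectors. For each dyadic interval of level $\ell\ge1$, with halves $I_0,I_1$ of size $n$, it also contains the following vectors.

Let $L=\max\{1,\lceil\log_bn\rceil\}$. Label each index $j$ by the base-$b$ digits $[j]\in\{0,\dots,b-1\}^L$ of its position within its half, counted from zero. Color the labels greedily in lexicographic order, so that distinct labels of the same color have squared distance greater than $L$. For each of the $S=(2b-1)^L$ points $\s\in\{0,\dots,2b-2\}^L$, put
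\[
\alpha_\s(j)=N^{-10\|2[j]-\s\|^2/L}.
\]
For each $\s$, each ordered pair of colors and each $\omega\in\{1,\ii\}$, include the vector with entries
\begin{equation}
a_j=\frac{q^{\ell/2}}{(2S)^{1/4}}\times
\begin{cases}
\alpha_\s(j),&j\in I_0\text{ has the first color},\\
\omega\,\alpha_\s(j),&j\in I_1\text{ has the second color},\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:design}
The dyadic design has $M\le51\,bN^{1+\gamma}\log_2N$ vectors. It satisfies Condition \ref{con} with $\delta=21N^{-3}$, for $(q,\kappa)$-dyadic weights with $\min_{j,k}g_{jk}\ge1/K$.
\end{lemma}
\begin{proof}
See Section \ref{pf:design}.
\end{proof}

Plain gradient descent can remain near a saddle for a long time, so we state iteration counts for two related methods. \emph{WF with curvature steps} moves to the point of least loss among the update \eqref{eq:wf} and the two points $\z_k\pm\mu R^{-1}\lambda(\z_k)\v_k$. Here $\v_k$ is a unit eigenvector for the least eigenvalue of $\nabla^2f(\z_k)$. \emph{Block descent} moves to a point of least loss among those obtained from $\z_k$ by changing one coordinate, or by multiplying one dyadic interval by a phase. One step of it solves fewer than $3N$ problems in at most two real variables.

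\begin{theorem}\label{thm:main}
There are absolute constants $N_0$ and $\mu>0$ such that the following holds for the dyadic design whenever $N\ge N_0$. Let $\x\ne0$ be any signal, let $\y=\A(\x\x^H)$, and write $\X_k=\z_k\z_k^H-\x\x^H$.
\begin{enumerate}
\item The sampling vectors are universally benign, and \eqref{eq:reg} holds.
\item For all $\z\in\C^N$,
\[
\frac1{2K}\|\z\z^H-\x\x^H\|_F\le\|\A(\z\z^H)-\y\|\le2\|\z\z^H-\x\x^H\|_F .
\]
\item Fix $R$ with $R^2\ge\|\y\|$. For almost every $\z_0$ with $\|\z_0\|\le R$, WF converges to a point of $P$, at a rate that is eventually geometric. For every such $\z_0$ and every $0<\epsilon\le1$, WF with curvature steps satisfies $\|\X_k\|_F\le\epsilon R^2$ for all $k\ge CN^9(K/\epsilon)^6$.
\item For every $\z_0\in\C^N$, block descent satisfies
\[
\|\X_k\|_F\le2K\,(1-cN^{-6})^{k/2}\,\|\X_0\|_F .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{pf:main}.
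\end{proof}

We point out three consequences.

$1)$ For fixed $b$, the exponent $\gamma$ can be made as small as desired while $K=N^{\mathcal{O}(\log N)}$. The choice $b=\log_2N$ gives $M=N^{1+o(1)}$ and $K=\exp(\mathcal{O}(\log^4N))$.

$2)$ The bounds pass to the signal domain. Factoring $(\|\z\|^2+\|\x\|^2)^2-4|\x^H\z|^2\le2\|\z\z^H-\x\x^H\|_F^2$ gives
\begin{equation}\label{eq:dist}
\|\x\|\,\mathrm{dist}(\z,\x)\le\sqrt2\,\|\z\z^H-\x\x^H\|_F .
\end{equation}

$3)$ Part 4 involves no randomness in the design, the signal, the initial point or the algorithm. It reduces the error by a factor $\epsilon$ in $\mathcal{O}(N^6\log(K/\epsilon))$ steps.

If conditioning is given up, Condition \ref{con} can be met with essentially the fewest possible vectors. Each of them is a narrow Gaussian window, in half of the cases with a quarter-wave phase shift on its right side.

\begin{theorem}\label{thm:min}
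There is an absolute constant $q_0>0$ such that the following holds for every integer $N\ge2$ and every $0<q\le q_0$. Take the two vectors with entries $q^{(2j-n)^2/2}$ for $n\in\{2,2N\}$. For $3\le n\le2N-1$ and $\omega\in\{1,\ii\}$, take also the vector with entries
\[
a_j=2^{-1/4}q^{(2j-n)^2/2}\times\begin{cases}1,&2j\le n,\\ \omega,&2j>n.\end{cases}
\]
For $g_{jk}=q^{(j-k)^2}$, these $4N-4$ vectors satisfy \eqref{eq:reg} with $N^4$ and $N^2$ replaced by $1$ and $N$. Parts 1--3 of Theorem \ref{thm:main} hold for them with $K=q^{-(N-1)^2}$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Injectivity alone requires $M\ge4N-3-2\log_2N$ \cite{hmw}. It requires $M\ge4N-4$ when $N-1$ is a power of two \cite[Prop.~5.4]{cehv}.

\section{Robustness}\label{sec:rob}
We now let $\y=\A(\x\x^H)+\bfeta$. The noise is arbitrary and may depend on the signal. We write $\mathrm{SNR}=\|\A(\x\x^H)\|^2/\|\bfeta\|^2$.

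\begin{theorem}\label{thm:noise}
For the dyadic design with $N\ge N_0$ and any $\x\ne0$, every second-order critical point $\z$ of $f$ satisfies
\[
\|\z\z^H-\x\x^H\|_g\le CN^2\|\bfeta\|,\qquad
\mathrm{dist}(\z,\x)\le\frac{CN^2K}{\sqrt{\mathrm{SNR}}}\,\|\x\| .
\]
\end{theorem}
\begin{proof}
See Section \ref{pf:main}.
\end{proof}

For fixed $b$, an SNR of $\mathcal{O}(\log^2N)$ decibels therefore places every local minimum close to the signal. The corresponding figure for the vectors of Theorem \ref{thm:min} is $\mathcal{O}(N^2)$ decibels.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:env}}\label{pf:env}
The factors $u_j$ cancel in \eqref{eq:ptol}, so it suffices to prove it for $d$. By symmetry, assume that $d_{jj'}$ is the least of $d_{jj'},d_{jk'},d_{kj'},d_{kk'}$. Then $d_{jk}\le2d_{j'k}$ and $d_{j'k'}\le2d_{jk'}$, which gives \eqref{eq:ptol}.

For the second claim, put
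\[
\chi_{jk}=\frac{|z_jx_k-z_kx_j|}{u_ju_k},\qquad\pi_j=\frac{|X_{jj}|}{u_j^2},\qquad d_{jk}=\chi_{jk}+\pi_j+\pi_k .
\]
The number $2\chi_{jk}$ is the Euclidean distance between the $j$th and $k$th of the unit vectors $(2z_j\overline{x_j},X_{jj})/u_j^2\in\C\times\mathbb{R}$. Hence $d$ satisfies the triangle inequality, and $|\pi_j-\pi_k|\le2\chi_{jk}$. Expanding both sides shows that
\[
|X_{jk}|^2=|z_jx_k-z_kx_j|^2+X_{jj}X_{kk}.
\]
This gives $|X_{jk}|\le u_ju_kd_{jk}=E_{jk}$. Since $d_{jk}\le3\chi_{jk}+2\sqrt{\pi_j\pi_k}$, it also gives $E_{jk}\le3|X_{jk}|+5|X_{jj}X_{kk}|^{1/2}$. Finally, $\sum_{j,k}g_{jk}^2|X_{jj}X_{kk}|\le2\sum_jX_{jj}^2$, so $\|\E\|_g\le(3+5\sqrt2)\|\X\|_g$. The second bound in \eqref{eq:env} is $d_{jk}\ge\pi_k$. \hfill$\square$

\subsection{Reduction to Three Groups of Coordinates}\label{pf:cells}
Fix $\z$ and $\y$. With $\bfeta=\y-\A(\x\x^H)$, both sides of \eqref{eq:reg} are continuous in $\x$. We may therefore assume that no entry of $\x$ is zero. Let $\X$, $\u$ and $\E$ be as in Lemma \ref{lem:env}, and assume that $\xi=\|\X\|_g>0$. Note that $\|\u\|=\rho$. The weights in this subsection are arbitrary.

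For each index $p$, choose a phase $\omega_p$ with $|z_p-\omega_px_p|=\big||z_p|-|x_p|\big|$. We will use two estimates:
\begin{align}
u_p|z_p-\omega_px_p|&\le|X_{pp}|,\label{eq:anchor}\\
u_k|z_j-\omega x_j|&\le\sqrt2\,|X_{jk}|+u_j|z_k-\omega x_k|\qquad(|\omega|=1).\label{eq:prop}
\end{align}
The first follows from $u_p\le|z_p|+|x_p|$. For the second, write $e_j=z_j-\omega x_j$ and take norms in the identity
\[
e_j\,(\overline{z_k},\overline{\omega x_k})=X_{jk}\,(1,1)-\overline{e_k}\,(\omega x_j,z_j).
\]

A \emph{cell} is a collection of at most three disjoint nonempty sets of indices. At most one of them is a designated singleton $\{t\}$, called the \emph{center}. The others are \emph{blocks}, and each block is assigned a phase $\omega$. Put $\hat z_j=\omega x_j$ on a block, $\hat z_t=z_t$, and $e_j=z_j-\hat z_j$. The \emph{pair set} $\Omega$ consists of the ordered pairs whose indices lie in different members of the cell, together with $(t,t)$. The \emph{energy} and the \emph{defect} of the cell are
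\[
F=\big\|(\hat\z\hat\z^H-\x\x^H)|_\Omega\big\|_g^2,\qquad
\D=\big(|e_j|u_k+u_j|e_k|\big)_{j,k}\big|_\Omega .
\]
The defect measures how far $\z$ is from being a rotation of $\x$ on each block. Since $z_j\overline{z_k}-\hat z_j\overline{\hat z_k}=e_j\overline{z_k}+\hat z_j\overline{e_k}$, we have
\begin{equation}\label{eq:F}
\big|\sqrt F-\|\X|_\Omega\|_g\big|\le\|\D\|_g .
\end{equation}

A \emph{move} is a curve $z_j(s)=e^{\ii s\phi_j}(z_j+sh_j)$, $1\le j\le N$, with $\phi_j\in[-1,1]$. We require that $\phi$ is constant on each block, $\phi_t=0$, $|h_t|\le u_t$, and $h_j=0$ off the center. Applying the same formula to $\hat\z$ defines $F(s)$. The matrix
\[
V_{jk}=u_ju_k|\phi_j-\phi_k|+|h_j|u_k+u_j|h_k|
\]
is a $\u$-envelope. By the product rule,
\begin{equation}\label{eq:der}
\Big|\frac{d^r}{ds^r}\,\z(s)\z(s)^H\Big|\le C\V\qquad(r=1,2,3,\ |s|\le1).
\end{equation}
Primes on $F$ and on similar functions denote derivatives at $s=0$.

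\begin{lemma}\label{lem:cell}
Every cell has a move with
\[
\min\{F',F''\}\le-cF,\qquad\|\V|_\Omega\|_g^2\le C\big(F+\|\D\|_g^2\big).
\]
The values of $\phi$ outside the cell may be chosen freely. If there is no center, only one block is rotated.
\end{lemma}

\begin{proof}
Define $\hat\V$ like $\V$, with $|x_j|$ in place of $u_j$ on the blocks. There $u_j\le\sqrt2|x_j|+|e_j|$, so $\V\le C(\hat\V+\D)$ on $\Omega$. For the second bound it thus suffices to obtain $\|\hat\V|_\Omega\|_g^2\le CF$.

\emph{Step 1: three phases.} Consider $G=\sum_{i<j\le3}w_{ij}|\omega_i-\omega_j|^2$ with $w_{ij}=w_{ji}\ge0$, and suppose that the term $(1,2)$ is the largest. Replacing $\omega_1$ by $\omega_2$, or $\omega_2$ by $\omega_1$, removes this term. If we keep whichever of the two is closer to $\omega_3$, no other term increases. Hence changing one phase $\omega_i$ lowers $G$ by at least $G/3$.

Let $W=\sum_{j\ne i}w_{ij}$, and write $\overline{\omega_i}\sum_{j\ne i}w_{ij}\omega_j=\Lambda e^{-\ii\psi}$ with $0\le\Lambda\le W$. The terms involving $\omega_i$ add up to $2W-2\Lambda\cos\psi\le G$. The previous paragraph gives $2\Lambda(1-\cos\psi)\ge G/3$. Rotating $\omega_i$ at speed $\phi$ replaces $\psi$ by $\psi+s\phi$.

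If $\cos\psi\le-1/2$, take $\phi=1$. Then $G''=2\Lambda\cos\psi\le-G/9$ and $W\le G$. Otherwise take $\phi=-\sin\psi$. Then $G'=-2\Lambda\sin^2\psi\le-G/6$, and $W\phi^2\le W-\Lambda+2\Lambda(1-\cos\psi)\le G$. In both cases,
\begin{equation}\label{eq:tri}
\min\{G',G''\}\le-G/9,\qquad W\phi^2\le G .
\end{equation}
A cell without a center has $F=G$, where the coefficient for blocks $B,B'$ is $2\sum_{B\times B'}g_{jk}^2|x_jx_k|^2$. It also has $\|\hat\V|_\Omega\|_g^2=W\phi^2$, so this case is complete.

\emph{Step 2: a cell with a center.} After scaling and changing phases, we may assume that $x_t=1$ and $z_t=r\ge0$. As a function of the center value $\zeta$ and the block phases,
\[
F=(|\zeta|^2-1)^2+a_1|\zeta-\omega_1|^2+a_2|\zeta-\omega_2|^2+w|\omega_1-\omega_2|^2 .
\]
The coefficients are non-negative, and they vanish for absent blocks. Put $a=a_1+a_2$. At $\zeta=r$ we have $F=H+G$, where
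\[
H=(r^2-1)^2+a(r-1)^2,\qquad G=ra_1|1-\omega_1|^2+ra_2|1-\omega_2|^2+w|\omega_1-\omega_2|^2 .
\]
A move with center displacement $h$ and block speeds $\phi_1,\phi_2$ satisfies
\begin{equation}\label{eq:Vhat}
\|\hat\V|_\Omega\|_g^2\le C\big[(1+r^2+a)|h|^2+(1+r^2)(a_1\phi_1^2+a_2\phi_2^2)+w(\phi_1-\phi_2)^2\big].
\end{equation}
Let $\nu>0$ be a small absolute constant. Parameters of a move that are not mentioned below are zero.

Suppose first that $G\ge\nu^3H$. Apply Step 1 to the phases $1,\omega_1,\omega_2$. A rotation of the first phase is realized by rotating both blocks in the opposite direction. This leaves $H$ unchanged, so \eqref{eq:tri} gives the descent bound. Since $1+r^2=2r+(r-1)^2$, the right side of \eqref{eq:Vhat} is at most $C(G+H)$.

Suppose next that $G<\nu^3H$ and $r\ge\nu$. Take $h=1-r$. Then
\[
H'=-\big(4r(r+1)+2a\big)(r-1)^2\le-2\nu H,\qquad G'\le G/\nu\le\nu^2H .
\]
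Hence $F'\le-\nu H\le-cF$, and the right side of \eqref{eq:Vhat} is at most $CH$.

Finally, suppose that $G<\nu^3H$ and $r<\nu$. With $T=1+a$ we have $T/2\le H\le T$. Writing $\Gamma=a_1\omega_1+a_2\omega_2$,
\[
F=|\zeta|^4+(a-2)|\zeta|^2-2\,\mathrm{Re}(\overline\zeta\,\Gamma)+w|\omega_1-\omega_2|^2+T .
\]
There are three possibilities.
\begin{itemize}
\item If $a\le1$, take $h=\ii$. Then $F''=4r^2+2(a-2)\le-T/2$.
\item If $a>1$ and $|\Gamma|\ge a/2$, take $h=\Gamma/|\Gamma|$. Then $F'\le-a+C\nu T\le-T/4$.
\item If $a>1$ and $|\Gamma|<a/2$, assume that $a_1\ge a_2$. From $|\Gamma|\ge a-a_2|\omega_1-\omega_2|$ we get $|\omega_1-\omega_2|>1$, and hence $w\le G\le\nu^3T$. Take $\phi_1=1$ and $h=\ii\omega_1/4$. Since $a_1\ge a/2\ge T/4$,
\[
F''\le a/8-a_1+C\nu T\le-T/8 .
\]
\end{itemize}
In all three cases the right side of \eqref{eq:Vhat} is at most $CT\le CF$.
\end{proof}

The next lemma transfers this descent from the energies to the loss. It allows several cells because the Appendix needs them.

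\begin{lemma}\label{lem:transfer}
Take $n$ cells with disjoint pair sets $\Omega_i$ and with moves as in Lemma \ref{lem:cell}. Let $f_i(s)$ be the loss along the $i$th move, and put
\[
\D=\sum_i\D_i,\qquad\V=\sum_i\V_i,\qquad\V^{\rm out}=\sum_i\V_i|_{\Omega_i^c}.
\]
Suppose that Condition \ref{con} holds and that, for some $0<\beta\le1$,
\[
\sum_iF_i\ge\beta\xi^2,\qquad\|\D\|_g+\|\V^{\rm out}\|_g\le\varepsilon\xi,\qquad\varepsilon+\delta\le c_1\beta,
\]
where $c_1$ is a small absolute constant. Then $\|\V\|_g\le C\xi$, and
\begin{gather}
\sum_i\min\{f_i',f_i''\}\le-c\beta\xi^2+C\|\bfeta\|\xi,\label{eq:desc}\\
\xi^2\le C\beta^{-2}\|\bfeta\|^2+Cn\beta^{-1}\big(\rho\|\nabla f(\z)\|+\rho^2\lambda(\z)\big).\label{eq:gen}
\end{gather}
\end{lemma}

\begin{proof}
The pair sets are disjoint, so \eqref{eq:F} and Lemma \ref{lem:cell} give
\begin{equation}\label{eq:in}
\|\V-\V^{\rm out}\|_g^2=\sum_i\|\V_i|_{\Omega_i}\|_g^2\le C\big(\xi^2+\|\D\|_g^2\big).
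\end{equation}
Thus $\|\V\|_g\le C\xi$. As all entries are non-negative, $\sum_i\|\V_i\|_g^2\le\|\V\|_g^2$.

Let $\Y_i$ and $\Z_i$ be the first and second derivatives of $\z(s)\z(s)^H$ at $s=0$ along the $i$th move. Let $J_1$ be the set of cells with $F_i'\le-cF_i$, and let $J_2$ contain the others, for which $F_i''\le-cF_i$. Put $\T=\sum_{J_1}\Y_i+\sum_{J_2}\Z_i$. Then
\[
\Sigma:=\sum_{J_1}f_i'+\sum_{J_2}f_i''=\langle\A(\X)-\bfeta,\A(\T)\rangle+\sum_{J_2}\|\A(\Y_i)\|^2 .
\]
By \eqref{eq:der}, the matrices $\T$ and $\X\pm\T$ are bounded by the $\u$-envelope $\E+C\V$, whose norm is at most $C\xi$. Also $|\Y_i|\le C\V_i$. Condition \ref{con} and the polarization identity therefore give
\begin{equation}\label{eq:Sig}
\Sigma\le\langle\X,\T\rangle_g+\sum_{J_2}\|\Y_i\|_g^2+C\delta\xi^2+C\|\bfeta\|\xi .
\end{equation}

Define $\hat\X_i,\hat\Y_i,\hat\Z_i$ using $\hat\z$ in place of $\z$, restricted to $\Omega_i$. On $\Omega_i$, the entries of $\z(s)\z(s)^H-\hat\z(s)\hat\z(s)^H$ are
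\[
e^{\ii s(\phi_j-\phi_k)}\big(e_j\overline{(z_k+sh_k)}+(\hat z_j+sh_j)\overline{e_k}\big).
\]
Hence $\X,\Y_i,\Z_i$ differ from their hatted versions by at most $C\D_i$ on $\Omega_i$. Off $\Omega_i$ we have $|\Y_i|,|\Z_i|\le C\V_i$. With $\hat\T$ defined like $\T$, it follows that
\[
\|\T-\hat\T\|_g\le C\varepsilon\xi,\qquad\sum_i\|\Y_i-\hat\Y_i\|_g^2\le C\varepsilon^2\xi^2,\qquad\sum_i\|\X|_{\Omega_i}-\hat\X_i\|_g^2\le\varepsilon^2\xi^2 .
\]
Now $F_i'=2\langle\hat\X_i,\hat\Y_i\rangle_g$ and $F_i''=2\langle\hat\X_i,\hat\Z_i\rangle_g+2\|\hat\Y_i\|_g^2$. By Cauchy--Schwarz, the first two terms on the right of \eqref{eq:Sig} add up to at most
\[
\frac12\sum_{J_1}F_i'+\frac12\sum_{J_2}F_i''+C\varepsilon\xi^2\le(-c\beta+C\varepsilon)\xi^2 .
\]
This proves \eqref{eq:desc} if $c_1$ is small.

Each move has $\|\z'(0)\|\le2\rho$ and $\|\z''(0)\|\le3\rho$. By the chain rule, $f_i'$ and $f_i''$ are at least $-C(\rho\|\nabla f(\z)\|+\rho^2\lambda(\z))$. Combining this with \eqref{eq:desc} and solving for $\xi$ gives \eqref{eq:gen}.
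\end{proof}

\subsection{Proof of Lemma \ref{lem:reg}}\label{pf:reg}
We will find a single cell to which Lemma \ref{lem:transfer} applies. Put $\theta=q^{1/4}$ and $Q_{jk}=q^{\ell(j,k)}$. By hypothesis and by \eqref{eq:env},
\begin{equation}\label{eq:sup}
\theta\kappa N^3\le c_0^{1/4},\qquad Q_{jk}E_{jk}\le11\kappa\xi\quad\text{for all }j,k .
\end{equation}

\subsubsection{Rigid sets}
Call a set $B$ \emph{rigid} if it contains an index $p$ with
\[
Q_{jk}u_k\le\theta\,Q_{jp}u_p\qquad\text{for all }j\in B,\ k\notin B .
\]
We assign the phase $\omega_p$ to such a set. By \eqref{eq:anchor}, \eqref{eq:prop} and \eqref{eq:env}, we have $u_p|e_j|\le3E_{jp}$ for $j\in B$. Therefore $Q_{jk}|e_j|u_k\le33\theta\kappa\xi$ for $k\notin B$. A cell whose blocks are all rigid thus has
\begin{equation}\label{eq:Dsmall}
\|\D\|_g\le66\,\theta\kappa N\xi .
\end{equation}

For a dyadic interval $I$ of level $\ell$, put
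\[
Q_I=q^\ell,\qquad u_I=\max_{j\in I}u_j,\qquad\sigma_I=\max_{k\notin I}Q_{jk}u_k,\qquad r_I=\frac{\sigma_I}{Q_Iu_I}.
\]
The value $\sigma_I$ does not depend on the choice of $j\in I$. We set it to zero when $I$ is the whole index set. We claim that
\begin{equation}\label{eq:rigid}
r_I\le\theta\ \Rightarrow\ I\text{ is rigid},\qquad\quad r_I\ge\theta^3\ \Rightarrow\ I^c\text{ is rigid}.
\end{equation}
For the first implication, let $p$ attain $u_I$ and use $Q_{jp}\ge Q_I$. For the second, let $p\notin I$ attain $\sigma_I$, and take $j\notin I$ and $k\in I$. Both $\ell(j,k)$ and $\ell(k,p)$ exceed $\ell$, so
\[
\ell(j,p)\le\max\{\ell(j,k),\ell(k,p)\}\le\ell(j,k)+\ell(k,p)-\ell-1 .
\]
Hence $Q_{jp}u_p\ge Q_{jk}\sigma_I/(qQ_I)=Q_{jk}u_Ir_I/q\ge Q_{jk}u_k/\theta$, as claimed.

\subsubsection{Choice of the cell}
Choose $(j,k)$ with $g_{jk}|X_{jk}|\ge\xi/N$ and $u_j\le u_k$. We construct a cell with rigid blocks and with $(j,k)\in\Omega$, whose move satisfies
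\begin{equation}\label{eq:leak}
\max_{(l,l')\notin\Omega}Q_{ll'}V_{ll'}\le\theta\max_{(l,l')\in\Omega}Q_{ll'}V_{ll'} .
\end{equation}
The left side is zero whenever the members of the cell cover all indices.

If $r_{\{j\}}>\theta$, take the center $j$ and the block $\{j\}^c$. If $r_{\{j\}}\le\theta$ and $j=k$, take the center $j$ alone, with $\phi=0$. Then \eqref{eq:leak} holds because $Q_{jl}u_l|h_j|\le\theta u_j|h_j|$ for $l\ne j$.

It remains to treat $r_{\{j\}}\le\theta$ with $j\ne k$. Let $I$ be the largest dyadic interval that contains $j$, omits $k$, and has $r_I\le\theta$. It is rigid. We first show that
\begin{equation}\label{eq:big}
u_j\ge\theta u_I .
\end{equation}
Suppose not, and let $p$ attain $u_I$. Then $Q_{jk}u_ju_k\le\theta Q_{pk}u_pu_k$, because $Q_{pk}=Q_{jk}$. Rigidity gives $Q_{jk}u_ju_k\le\theta Q_{jp}u_ju_p$. The triangle inequality for $d$ and \eqref{eq:sup} now yield
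\[
Q_{jk}E_{jk}\le\theta\,(Q_{jp}E_{jp}+Q_{pk}E_{pk})\le22\theta\kappa\xi<\xi/N .
\]
This contradicts the choice of $(j,k)$ and proves \eqref{eq:big}.

If $r_I\ge\theta^3$, take the blocks $I$ and $I^c$. So assume that $r_I<\theta^3$. Let $J$ be the dyadic interval of which $I$ is one half, and let $I'$ be its other half. We have
\[
Q_J=\theta^4Q_I,\qquad\sigma_J\le\sigma_I<\theta^3Q_Iu_I,\qquad\sigma_{I'}=\max\{Q_Ju_I,\sigma_J\}.
\]
Hence $r_{I'}\le\theta^3u_I/u_{I'}$, and $I'$ is rigid whenever $u_{I'}\ge\theta^2u_I$. By \eqref{eq:big} and $u_k\ge u_j$, this last inequality holds if $k\in I'$. Three cases remain.
\begin{itemize}
\item Suppose that $r_J>\theta$ and $u_{I'}\ge\theta^2u_I$. Take the blocks $I$, $I'$ and $J^c$.
\item Suppose that $r_J>\theta$ and $u_{I'}<\theta^2u_I$. Then $k\notin J$. Take the blocks $I$ and $J^c$, and make $\phi$ constant off $I$. Outside $\Omega$, the matrix $\V$ is supported on the pairs between $I$ and $I'$. Inequality \eqref{eq:leak} follows from
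\[
Q_Ju_Iu_{I'}\le\theta^2Q_Ju_I^2\le\theta\,\sigma_Ju_I .
\]
\item Suppose that $r_J\le\theta$. By the maximality of $I$ we have $k\in I'$. Take the blocks $I$ and $I'$, and make $\phi$ constant off the one on which the maximum of $\u$ is smaller. Outside $\Omega$, the matrix $\V$ is supported on the pairs between that block and $J^c$. Inequality \eqref{eq:leak} follows from
\[
\sigma_J\min\{u_I,u_{I'}\}\le\theta\,Q_Ju_Iu_{I'} .
\]
\end{itemize}
All the blocks used above are rigid by \eqref{eq:rigid}.

\subsubsection{Conclusion}
By \eqref{eq:F}, \eqref{eq:sup} and \eqref{eq:Dsmall}, the cell has $\sqrt F\ge\xi/(2N)$. By \eqref{eq:leak} and \eqref{eq:in},
\[
\|\V^{\rm out}\|_g\le\theta\kappa N\|\V|_\Omega\|_g\le C\theta\kappa N\xi .
\]
If $c_0$ is small, Lemma \ref{lem:transfer} applies with $n=1$, $\beta=1/(4N^2)$ and $\varepsilon=C\theta\kappa N$. Its conclusion \eqref{eq:gen} is \eqref{eq:reg}. \hfill$\square$

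For later use, note that in every case the move is, up to a global phase, a change of one coordinate or a rotation of one dyadic interval.

\subsection{Proof of Lemma \ref{lem:design}}\label{pf:design}
\subsubsection{Number of vectors}
At most $2^L(\sum_{i\in\mathbb{Z}}2^{-i^2})^L\le5^L$ points of $\mathbb{Z}^L$ have squared norm at most $L$. The greedy coloring therefore uses at most $5^L$ colors. Since $L\le1+\log_bn$, one interval contributes at most $2(50b)^L\le100\,bn^{1+\gamma}$ vectors. Each level has $N/(2n)$ intervals, and summing over the levels gives the bound on $M$. We will also use the crude bounds $M\le N^5$ and $S\le2bn^2\le N^3$.

\subsubsection{Weights}
Fix an interval of level $\ell$ with halves $I_0,I_1$. The parallelogram law gives
\begin{equation}\label{eq:para}
\alpha_\s(j)\alpha_\s(k)=N^{-20\left(\|[j]-[k]\|^2+\|[j]+[k]-\s\|^2\right)/L}.
\end{equation}
For $j,j'\in I_0$ and $k,k'\in I_1$, define
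\[
\Gamma_{jk,j'k'}=\frac{q^{2\ell}}S\sum_\s\alpha_\s(j)\alpha_\s(k)\alpha_\s(j')\alpha_\s(k'),\qquad g_{jk}=g_{kj}=\Gamma_{jk,jk}^{1/2}.
\]
Together with $g_{jj}=1$, this defines every $g_{jk}$ exactly once. Clearly $g_{jk}\le q^\ell$. The term $\s=[j]+[k]$ gives
\begin{equation}\label{eq:glow}
g_{jk}\ge q^\ell S^{-1/2}N^{-20\|[j]-[k]\|^2/L}\ge q^\ell/\kappa .
\end{equation}
Also $\sum_kg_{jk}^2\le1+Nq^2\le2$. Thus the $g_{jk}$ are $(q,\kappa)$-dyadic weights, and $\min g_{jk}\ge\kappa^{-6\log_2N}=1/K$.

\subsubsection{Concentration}
Let $|\X|\le\E$, where $\E$ is an envelope, and normalize so that $\|\E\|_g=1$. Then $g_{jk}E_{jk}\le1$ for all pairs. In particular, if $j$ and $j'$ lie in the same half of an interval of level $\ell$, then
\begin{equation}\label{eq:half}
q^\ell E_{jj'}\le\kappa q .
\end{equation}
Write $\A=\A_0+\A_1$. For a vector attached to an interval, $\A_1$ collects the terms $\overline{a_j}X_{jj'}a_{j'}$ with $j,j'$ in the same half. The map $\A_0$ contains the remaining terms and the measurements by basis vectors. By \eqref{eq:half},
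\begin{equation}\label{eq:A1}
\|\A_1(\X)\|\le\sqrt M\,N^2\kappa q\le N^{-3}.
\end{equation}

Fix an interval and an ordered pair of colors, and let $j,j'\in I_0$ and $k,k'\in I_1$ range over the indices of those colors. The entry of $\A_0(\X)$ belonging to $(\s,\omega)$ is
\[
\frac{2q^\ell}{\sqrt{2S}}\,\mathrm{Re}\Big(\omega\sum_{j,k}\alpha_\s(j)\alpha_\s(k)X_{jk}\Big).
\]
The squares of these entries add up to
\begin{equation}\label{eq:gram}
2\sum_{j,k,j',k'}\Gamma_{jk,j'k'}X_{jk}\overline{X_{j'k'}} .
\end{equation}
Sum \eqref{eq:gram} over all intervals and color pairs. The terms with $(j,k)=(j',k')$, together with the contribution of the basis vectors, give exactly $\|\X\|_g^2$.

Consider any other term, and put $\v=[j]-[j']$ and $\v'=[k]-[k']$. The coloring ensures that $\|\v\|^2+\|\v'\|^2>L$. Hence at least one of $\|\v+\v'\|^2$ and $\|\v-\v'\|^2$ exceeds $L$.

Suppose that $\|\v+\v'\|^2>L$. For every $\s$,
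\[
\|[j]+[k]-\s\|^2+\|[j']+[k']-\s\|^2\ge\tfrac12\|\v+\v'\|^2>L/2 .
\]
By \eqref{eq:para} and \eqref{eq:glow}, $\Gamma_{jk,j'k'}\le SN^{-10}g_{jk}g_{j'k'}$. Therefore $\Gamma_{jk,j'k'}E_{jk}E_{j'k'}\le N^{-7}$.

Suppose instead that $\|\v-\v'\|^2>L$. Exchanging $k$ and $k'$ does not change $\Gamma$, so the same argument gives $\Gamma_{jk,j'k'}\le N^{-7}g_{jk'}g_{j'k}$. This is where the envelope is needed. By \eqref{eq:ptol} and \eqref{eq:half},
\[
g_{jk'}g_{j'k}E_{jk}E_{j'k'}\le4(g_{jk'}E_{jk'})(g_{j'k}E_{j'k})+4q^{2\ell}E_{jj'}E_{kk'}\le4+4\kappa^2q^2\le8 .
\]

In total there are at most $N^4$ such terms, so $\big|\|\A_0(\X)\|^2-\|\X\|_g^2\big|\le16N^{-3}$. In particular $\|\A_0(\X)\|\le2$. With \eqref{eq:A1} we obtain $\big|\|\A(\X)\|^2-\|\X\|_g^2\big|\le21N^{-3}$. \hfill$\square$

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:noise}}\label{pf:main}
\subsubsection{Landscape, conditioning and noise}
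For $N\ge N_0$, the parameters in \eqref{eq:par} and Lemma \ref{lem:design} meet the hypotheses of Lemma \ref{lem:reg}. Part 1 follows from \eqref{eq:reg} with $\bfeta=0$. Part 2 follows from \eqref{eq:rip} and $\|\X\|_F/K\le\|\X\|_g\le\|\X\|_F$. Theorem \ref{thm:noise} follows from \eqref{eq:reg}, \eqref{eq:dist} and $\|\A(\x\x^H)\|\le2\|\x\|^2$.

\subsubsection{Wirtinger Flow}
By scaling, take $R=1$. For all $\z$ and $\h$,
\[
\|\z\|_4^2\le\|\z\z^H\|_g\le\sqrt2\|\z\|_4^2,\qquad\|\z\h^H+\h\z^H\|_g\le2\sqrt2\|\z\|_4\|\h\| .
\]
Each matrix here is a difference of two lifted signals, so \eqref{eq:rip} applies to it. The open set $U=\{f<4\}$ therefore contains the unit ball and lies in a set $\{\|\z\|_4\le C_2\}$, with $C_2$ absolute. On the convex set $\{\|\z\|_4\le2C_2\}$, the first three derivatives of $f$ are bounded by an absolute constant. For a small absolute $\mu$, the WF map sends $U$ into itself, has an invertible differential there, and lowers $f$ by at least $\frac\mu2\|\nabla f\|^2$.

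We use two published results. First, a bounded sequence of fixed-step gradient iterates for a real-analytic function, with the decrease just stated, converges to a single point \cite{ama}. That point is necessarily critical. Second, for a $C^1$ self-map of a manifold whose differential is everywhere invertible, consider the fixed points at which the differential has an eigenvalue of modulus greater than one. The initial points whose orbits converge to such a fixed point form a null set \cite[Thm.~2]{lee}. Every critical point with $\lambda(\z)>0$ is a fixed point of this kind. Hence, for almost every $\z_0$, the limit is second-order critical and lies in $P$.

Near $P$, write $\z=\tilde\x+\h$ with $\tilde\x$ the nearest point of $P$, and put $\Y=\tilde\x\h^H+\h\tilde\x^H$. Since $\tilde\x^H\h$ is real, $\|\Y\|_F^2\ge2\|\x\|^2\|\h\|^2$. Both $2f(\z)$ and $\langle\nabla f(\z),\h\rangle$ equal $\|\A(\Y)\|^2+\mathcal{O}(\|\h\|^3)$. By \eqref{eq:rip}, near $P$ the loss is comparable to $\|\h\|^2$, and $\|\nabla f\|^2$ is at least a positive multiple of $f$. Thus $f(\z_k)$ and the step lengths eventually decrease geometrically.

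For curvature steps, Taylor's theorem shows that one of the points $\z\pm\mu\lambda(\z)\v$ lowers $f$ by at least $\mu^2\lambda(\z)^3/4$. On $U$ we have $\rho^2\le C\sqrt N$, so \eqref{eq:rip} and \eqref{eq:reg} give $f\le CN^3(\|\nabla f\|+\lambda)$. As long as $f\ge f_*:=\epsilon^2/(4K^2)$, each iteration therefore lowers $f$ by at least $c(f_*/N^3)^3$. After $CN^9(K/\epsilon)^6$ iterations we have $f<f_*$, and then $\|\X_k\|_F^2\le4K^2f\le\epsilon^2$. This proves part 3.

\subsubsection{Block descent}
Assume first that $\x$ has no zero entry, and consider the loss along the move found in Section \ref{pf:reg}. By \eqref{eq:desc}, its first or second derivative at $s=0$ is at most $-cN^{-2}\xi^2$. For $|s|\le1$, the matrix $\z(s)\z(s)^H-\x\x^H$ and its first three derivatives are bounded by the envelope $\E+C\V$, whose norm is at most $C\xi$. By Condition \ref{con}, the second and third derivatives of the loss along the move are at most $C\xi^2$ in modulus.

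Taylor's theorem at one of the two points $s=\pm c'N^{-2}$, for a small absolute $c'$, now gives a decrease of at least $cN^{-6}\xi^2$. Up to a global phase, this point is among those considered by block descent. With \eqref{eq:rip} we obtain
\[
f(\z_{k+1})\le(1-cN^{-6})f(\z_k).
\]
The comparison points stay bounded as $\x$ ranges over a bounded set, so the inequality extends to all $\x$ by taking limits. Part 4 follows from \eqref{eq:rip}. \hfill$\square$

\section{Conclusion}\label{sec:conc}
We have shown that a nearly linear number of explicit sampling vectors can make the intensity loss benign for every signal, with quantitative bounds on convergence and on the effect of noise. The main step was to require concentration of the lifted forward model in a weighted norm, which removes the quadratic cost of the unweighted condition.

The results are asymptotic. The exponents in \eqref{eq:par} are far too large for direct use in an imaging system, and we have not optimized them. Our bounds on the condition number and on the iteration count of WF with curvature steps are quasi-polynomial, not polynomial. Whether a nearly linear explicit design can be universally benign and polynomially conditioned remains open, as does the extension to matrices of higher rank.

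\appendix[Proof of Theorem \ref{thm:min}]
Throughout, $g_{jk}=q^{(j-k)^2}$ and $q$ is smaller than a suitable absolute constant. We verify Condition \ref{con} with $\delta\le Cq$. We then apply Lemma \ref{lem:transfer} with at most $2N$ cells, $\beta=1/2$ and $\varepsilon\le C\sqrt q$. This gives the stated form of \eqref{eq:reg}. Parts 1--3 then follow as in Section \ref{pf:main}, where only \eqref{eq:rip}, \eqref{eq:reg} and $g_{jk}\ge1/K$ were used.

\subsection{Concentration}
Let $|\X|\le\E$ with $\|\E\|_g=1$, and put $U_{jk}=g_{jk}E_{jk}$. Two distinct pairs on one anti-diagonal of the upper triangle can be written as $j<j'\le k'<k$ with $j+k=j'+k'$. Put $l=j'-j\ge1$ and $l'=k'-j\ge1$. Then
\[
g_{jk}g_{j'k'}=q^{2l^2}g_{jk'}g_{j'k}=q^{2l'^2}g_{jj'}g_{k'k},
\]
and \eqref{eq:ptol} gives
\[
U_{jk}U_{j'k'}\le4q^{2l^2}U_{jk'}U_{j+l,k'+l}+4q^{2l'^2}U_{jj'}U_{j+l',j'+l'} .
\]
By Cauchy--Schwarz for each fixed $l$ or $l'$, the sum of all these products is at most $Cq^2$. In particular, the sums $U_n=\sum_{j+k=n}U_{jk}$ satisfy $\sum_nU_n^2\le C$.

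We have $q^{(2j-n)^2/2}q^{(2k-n)^2/2}=g_{jk}q^{(j+k-n)^2}$. In a measurement with parameter $n$, the terms with $j+k\ne n$ thus contribute at most $\sum_{l\ne0}q^{l^2}U_{n+l}$. These contributions form a vector of norm at most $Cq$. For $3\le n\le2N-1$, the remaining terms equal
\[
2^{-1/2}\Big(X_{n/2,n/2}+2\,\mathrm{Re}\Big(\omega\sum_{j<k,\ j+k=n}g_{jk}X_{jk}\Big)\Big),
\]
where the diagonal entry is absent for odd $n$. For the two end vectors they equal $X_{11}$ and $X_{NN}$. The squares of these quantities add up to $\|\X\|_g^2$, plus bounded multiples of the products estimated above. Hence $\delta\le Cq$.

\subsection{Peaks and Hills}
We return to the setting of Section \ref{pf:cells}. Put $\theta=2\sqrt q$ and
\[
\sigma_j^-=\Big(\sum_{k<j}g_{jk}^2u_k^2\Big)^{1/2},\qquad\sigma_j^+=\Big(\sum_{k>j}g_{jk}^2u_k^2\Big)^{1/2}.
\]
Call $j$ a \emph{peak} if $\max\{\sigma_j^-,\sigma_j^+\}\le\theta u_j$. Set $\sigma_j=u_j$ at a peak, and $\sigma_j=\max\{\sigma_j^-,\sigma_j^+\}$ elsewhere. We say that $j$ \emph{leans right} if $\sigma_j^+>\theta\sigma_j$, and \emph{leans left} if $\sigma_j^->\theta\sigma_j$. The peaks are exactly the indices that lean neither way.

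If $j$ leans right, then $\sigma_j^+>\theta^2\max\{u_j,\sigma_j^-\}$. Since $g_{j+1,k}\le qg_{jk}$ for $k\le j$, it follows that
\[
\sigma_{j+1}^-\le q\big(u_j^2+(\sigma_j^-)^2\big)^{1/2}<\sigma_j^+ .
\]
If $j+1$ leans left, the mirror argument gives the opposite inequality. So an index that leans right is never followed by one that leans left. Also, $1$ does not lean left and $N$ does not lean right.

The \emph{hill} of a peak consists of the peak, the maximal run of indices just before it that lean only right, and the maximal run just after it that lean only left. The hills are disjoint intervals. Every index outside the hills leans both ways and is the only index between two consecutive hills.

On the hill of a peak $p$, put $e_j=z_j-\omega_px_j$. We claim that
\begin{equation}\label{eq:hill}
\Theta:=\sum_{j\text{ in a hill}}\sigma_j^2|e_j|^2\le C\xi^2 .
\end{equation}
A peak contributes at most $X_{pp}^2$, by \eqref{eq:anchor}. Let $j<p$ lie in the hill of $p$, so that $\sigma_j=\sigma_j^+$. For $k>p$ we have $g_{jk}\le g_{jp}g_{pk}$, and therefore $\sum_{k>p}g_{jk}^2u_k^2\le\theta^2g_{jp}^2u_p^2$. Hence
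\begin{equation}\label{eq:slope}
\sigma_j^2\le2\sum_{j<k\le p}g_{jk}^2u_k^2 .
\end{equation}
By \eqref{eq:prop},
\[
\sigma_j^2|e_j|^2\le\sum_{j<k\le p}g_{jk}^2\big(8|X_{jk}|^2+4u_j^2|e_k|^2\big).
\]
None of these $k$ leans left, so $\sum_{j<k}g_{jk}^2u_j^2\le\theta^2\sigma_k^2$. Sum over $j$, and add the mirror estimate for indices to the right of their peaks. This gives $\Theta\le8\xi^2+8\theta^2\Theta$, which proves \eqref{eq:hill}.

Call a pair of indices \emph{long} if a peak lies strictly between them. For any $\u$-envelope $\mathbf{W}$ and $j<p<k$,
\[
g_{jk}W_{jk}\le g_{jp}g_{pk}\,(u_kW_{jp}+u_jW_{pk})/u_p .
\]
If $p$ is a peak, the squares of the left side add up to at most $2\theta^2\sum_lg_{pl}^2W_{pl}^2$. Summing over the peaks and over both orders of each pair gives
\begin{equation}\label{eq:long}
\|\mathbf{W}|_{\rm long}\|_g\le2\theta\|\mathbf{W}\|_g .
\end{equation}

\subsection{Choice of the Cells}
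We use three kinds of cells. Each block lies in one hill and receives the phase of its peak.
\begin{itemize}
\item For each peak, take that index as a center with no blocks, and set $\phi=0$.
\item For each other index $t$ in the hill of a peak $p$, take the center $t$ and one block. The block consists of the indices between $t$ and $p$, including $p$ and excluding $t$. Make $\phi$ constant off $t$.
\item For consecutive peaks $p<p'$, take two blocks: the indices $j\ge p$ in the hill of $p$, and the indices $k\le p'$ in the hill of $p'$. If an index separates the two hills, it is the center. Extend $\phi$ constantly to the left of the first block and to the right of the second.
\end{itemize}
There are at most $2N$ cells, and their pair sets partition the pairs that are not long.

Let $j<k$ be a pair in one of these sets. If $j$ belongs to a block, it does not lean right, and if $k$ belongs to a block, it does not lean left. Therefore $\|\D\|_g^2\le C\theta^2\Theta\le C\theta^2\xi^2$. Applying \eqref{eq:long} to $\E$ and using \eqref{eq:F}, we get $\sum_iF_i\ge\xi^2/2$.

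It remains to bound $\V^{\rm out}$. Its part on the long pairs has norm at most $2\theta\|\V\|_g$, by \eqref{eq:long}. Cells of the third kind contribute to no other pairs.

For a cell of the second kind with $t<p$, we have $(\V_i)_{tk}=\tau u_k$ for all $k\ne t$, with $\tau$ independent of $k$. The pairs outside $\Omega_i$ that are not long have $k<t$. Since $\sigma_t^-\le\theta\sigma_t$, inequality \eqref{eq:slope} bounds their contribution by $C\theta\|\V_i|_{\Omega_i}\|_g$. The case $t>p$ is symmetric. For a cell of the first kind, the same bound follows from the definition of a peak.

A pair $(j,k)$ receives such contributions only from the cells with centers $j$ and $k$. With \eqref{eq:in}, we conclude that
\[
\|\V^{\rm out}\|_g\le2\theta\|\V\|_g+C\theta\xi\le2\theta\|\V^{\rm out}\|_g+C\theta\xi .
\]
Thus $\|\V^{\rm out}\|_g\le C\theta\xi$, and the hypotheses of Lemma \ref{lem:transfer} hold when $q$ is small. \hfill$\square$

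\end{document}
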